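\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\textbf{Limiting Spectral Distribution of the Multivariate Kendall-$\tau$ Matrix without Moment Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu proved that the empirical spectral distribution (ESD) of the normalized multivariate Kendall-$\tau$ matrix obeys the Mar\v{c}enko--Pastur equation in the independent component model with a finite fourth moment, when $p/n\to y\in(0,1)$. We show that, for each $y\in(0,\infty)$, this conclusion holds if and only if the components are in the domain of attraction of the normal law. For i.i.d.\ coordinates we find a different limit for every tail index $\alpha\in[0,2)$, and we prove that no further distribution gives a convergent ESD at all aspect ratios. For elliptical and factor models we give a necessary and sufficient condition for convergence and identify the limit, which depends on the radius and on the factors. Finally, for every distribution on $\R^p$, the ESD is within expected distance $16p^{-1/3}$ of that of an explicit sample covariance matrix with i.i.d.\ columns.
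\end{abstract}

\section{Introduction}
\subsection{Background}

The multivariate Kendall-$\tau$ matrix $K_n$ of Choi and Marden \cite{CM} averages the projections onto the pairwise differences of a sample. It is defined for every distribution, and it is used for principal component and factor analysis of heavy-tailed elliptical data \cite{HL,YHZ}. It should not be confused with the matrix of coordinatewise Kendall correlations studied by Bandeira, Lodhia and Rigollet \cite{BLR}.

Wu \cite{Wu} found the limiting spectral distribution of $K_n$ for $X_i=\mu+\Sigma^{1/2}Z_i$, where $\|\Sigma\|$ is bounded, $p/n\to y\in(0,1)$, and $Z_i$ has i.i.d.\ components with a finite fourth moment. The limit is the generalized Mar\v{c}enko--Pastur law. To our knowledge this is the best result available for $K_n$. Its proof uses the fact that all distances $\|X_i-X_j\|$ are nearly equal. That fails for multivariate $t$ data, for strong factor models and for stable coordinates, which are among the cases that $K_n$ was designed for.

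More is known when each observation is normalized by its own length. Li, Wang, Yao and Zhou \cite{LWYZ} and Chen and Wang \cite{CW} obtained the Mar\v{c}enko--Pastur equation for the spatial-sign covariance matrix. For sample correlation matrices, D\"ornemann and Heiny \cite{DH} characterized the Mar\v{c}enko--Pastur regime. Heiny and Yao \cite{HY} found the limit for symmetric regularly varying entries of index less than $2$, and Dong, Heiny and Yao \cite{DHY} studied it through the resolvent. These matrices are sums of independent rank-one terms, which $K_n$ is not. Closer in form are the kernel-weighted sums over pairs of Ghosh, Mukherjee and Talukdar \cite{GMT}, who assume a bounded kernel and i.i.d.\ entries with a fourth moment.

This paper removes the moment assumption from the theorems of \cite{Wu}. We determine exactly when their conclusion holds, find the limits that replace it for heavy-tailed, elliptical and factor models, and prove an approximation valid for every population.

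Several ideas are borrowed. Writing a sum over pairs through a graph Laplacian, and replacing the Laplacian by its expected degrees, is the approach of \cite{GMT}. Here the kernel $\|x-x'\|^{-2}$ is singular and the data matrix has no useful norm bound, so we use scale-free estimates in place of theirs. The system \eqref{eq:system} below is the one known for elliptical sample covariance matrices \cite{EK}; see \cite{Ya} for condition (Q) and \cite{GMT,Xie} for weights that depend on the observations. For heavy tails we use truncation and local convergence to a tree, as in \cite{BL,BCC}.

\subsection{Notation and Preliminaries}

For i.i.d.\ vectors $X_1,\dots,X_n$ in $\R^p$, with $n,p\ge2$, put
\begin{equation}
K_n=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}\frac{(X_i-X_j)(X_i-X_j)^T}{\|X_i-X_j\|^2}.
\end{equation}
A pair with $X_i=X_j$ contributes zero, so $\tr K_n\le1$. In all limits, $p\to\infty$ through the integers, $n=n(p)$, and $p/n\to y\in(0,\infty)$. Almost sure statements hold under any coupling of the samples for different $p$.

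\medskip\noindent\textbf{Notation.}
The spectral, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$. We write $A\preceq B$ if $B-A$ is positive semidefinite. The ESD of $A$ is $F^A$, and we identify a law with its distribution function. Weak convergence of laws on $[0,\infty)$ is metrized by
\[
\varrho(F,F')=\int_0^\infty\frac{|F(x)-F'(x)|}{(1+x)^2}\,dx,
\]
and $\varrho(A,B)$ means $\varrho(F^A,F^B)$. Such a law is determined by the values of its Stieltjes transform $m_F(z)=\int(x-z)^{-1}dF(x)$ at $z=-s$, for rational $s>0$. The generalized Mar\v{c}enko--Pastur law $F_{y,H}$ is the limit for sample covariance matrices with limiting population spectrum $H$ \cite{Si}. Its transform satisfies
\begin{equation}\label{eq:MP}
m(z)=\int\frac{dH(\tau)}{\tau(1-y-yzm(z))-z},\qquad z\in\mathbb{C}^+,
\end{equation}
and its support is bounded when that of $H$ is.

\medskip\noindent\textbf{Tail classes.}
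Throughout, $\zeta$ is a nondegenerate real random variable whose law does not depend on $p$. We write $\zeta\in\D(2)$ if $\zeta$ is in the domain of attraction of the normal law, that is, if $\E[\zeta^2\ind(|\zeta|\le x)]$ is slowly varying. For $0\le\alpha<2$, we write $\zeta\in\D(\alpha)$ if $\PP(|\zeta|>x)$ is positive and regularly varying with index $-\alpha$. Neither symmetry nor tail balance is assumed.

\medskip\noindent\textbf{Conditions.}
We use two conditions, on a deterministic matrix $\Sigma$ and on a random vector $U\in\R^p$.
\begin{itemize}[leftmargin=1.2cm]
\item[(A)] $\Sigma\succeq0$, $\tr\Sigma=p$, $\sup_p\|\Sigma\|<\infty$, and $F^\Sigma\to H$.
\item[(Q)] $U^TAU-p^{-1}\tr A\to0$ in probability for every deterministic sequence $A$ with $\|A\|\le1$.
\end{itemize}
Since $K_n$ is scale invariant, $\tr\Sigma=p$ is only a normalization. Condition (Q) holds for the uniform law on the unit sphere and for $N(0,I/p)$.

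\section{Main Results}

The heavy-tailed limits are built from a random sequence $q=(q_k)_{k\ge1}$. For $0<\alpha<2$, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $S=\sum_k\Gamma_k^{-2/\alpha}$, let $S'$ be an independent copy of $S$, and put
\begin{equation}\label{eq:q}
q_k=2y\,\Gamma_k^{-2/\alpha}\;\E\Big[\frac1{S+S'}\,\Big|\,S\Big].
\end{equation}
For $\alpha=0$, let $q_1$ be uniform on $(0,2y)$ and let $q_k=0$ for $k\ge2$.

\begin{theorem}[Classification in the i.i.d.\ case]\label{thm1}
Let the coordinates of $X_1$ be independent copies of $\zeta$.
\begin{enumerate}[label=(\roman*)]
\item If $\zeta\in\D(2)$, then $F^{pK_n}$ converges almost surely to the Mar\v{c}enko--Pastur law $F_{y,\delta_1}$.
\item If $\zeta\in\D(\alpha)$ with $0\le\alpha<2$, then $F^{pK_n}$ converges almost surely to a law with unbounded support that depends only on $\alpha$ and $y$. Its Stieltjes transform at $-s<0$ is $\E g$, where the law of $g$ is the unique law on $[0,1/s]$ satisfying
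\begin{equation}\label{eq:RDE}
g\overset{d}{=}\frac1{s+\Xi},\qquad
-\log\E e^{-\theta\Xi}=\frac1y\,\E\sum_{k\ge1}\bigg[1-\exp\Big(-\frac{\theta q_k}{1+\sum_{l\ne k}q_lg_l}\Big)\bigg]\quad(\theta\ge0).
\end{equation}
Here $g_1,g_2,\dots$ are independent copies of $g$, independent of $q$.
\item If $\zeta$ belongs to no $\D(\alpha)$ with $0\le\alpha\le2$, then there is $y_0$ such that, whenever $y>y_0$, the sequence $F^{pK_n}$ almost surely has no limit.
\end{enumerate}
\end{theorem}

\begin{theorem}[The exact condition for independent components]\label{thm2}
Let $X_i=\mu+\Sigma^{1/2}Z_i$, where $\Sigma$ satisfies {\rm(A)} and the coordinates of $Z_i$ are independent copies of $\zeta$. Then
\[
F^{pK_n}\to F_{y,H}\ \text{ almost surely}\quad\Longleftrightarrow\quad\zeta\in\D(2).
\]
If $\zeta\notin\D(2)$, then along a deterministic subsequence $F^{pK_n}$ converges almost surely to a law with unbounded support.
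\end{theorem}

\begin{remark}
The equivalence holds for each given $y$ and each given sequence $\Sigma$, which may be singular. The class $\D(2)$ contains every nondegenerate law with finite variance, and also laws such as Student's $t_2$.
\end{remark}

The next model allows dependent coordinates. Let $(f_i,\xi_i,U_i)$ be i.i.d.\ triples, with arbitrary dependence inside a triple, and let
\begin{equation}\label{eq:model}
X_i=f_i+\xi_i\Sigma^{1/2}U_i .
\end{equation}
Here $\xi_i>0$, and $f_i$ takes values in a deterministic subspace $V\subset\R^p$ of dimension $o(p)$. The term $f_i$ can hold a location, factors of any strength, or the centers of a mixture. Define
\begin{equation}\label{eq:w}
w_1=\E\Big[\frac{2\xi_1^2}{\|f_1-f_2\|^2+\xi_1^2+\xi_2^2}\,\Big|\,f_1,\xi_1\Big]\in[0,2].
\end{equation}
Let $w_i$ be the same function of $(f_i,\xi_i)$, and let $\nu_p$ be the law of $w_1$.

\begin{theorem}[Elliptical and factor models]\label{thm3}
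In the model \eqref{eq:model}, assume {\rm(A)} and let $U_1$ satisfy {\rm(Q)}. Then $F^{pK_n}$ converges almost surely if and only if $\nu_p$ converges weakly. If $\nu_p\to\nu$, the limit $F_{y,H,\nu}$ has Stieltjes transform $m(-s)=\int(b\tau+s)^{-1}dH(\tau)$, $s>0$, where $(a,b)$ is the unique nonnegative solution of
\begin{equation}\label{eq:system}
a=y\int\frac{\tau\,dH(\tau)}{b\tau+s},\qquad b=\int\frac{w\,d\nu(w)}{1+aw}.
\end{equation}
Moreover, $F^{pK_n}\to F_{y,H}$ almost surely if and only if $\xi_1/\xi_2\to1$ and $\|f_1-f_2\|/\xi_1\to0$ in probability.
\end{theorem}

The last theorem assumes no model. For an arbitrary law of $X_1$, put
\[
r(x)=\inf\{t\ge0:\PP(\|X_1-x\|\le t)\ge p^{-1/3}\},\qquad
d(x)=\E\Big[\max\{\|x-X_1\|,r(x),r(X_1)\}^{-2}\Big],
\]
with the convention that $d(x)=0$ when $r(x)=0$.

\begin{theorem}[Arbitrary populations]\label{thm4}
For all $n,p\ge2$ and every distribution on $\R^p$,
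\[
\E\,\varrho\Big(pK_n,\ \frac{2p}{n}\sum_{i=1}^nd(X_i)X_iX_i^T\Big)\le16\,p^{-1/3}.
\]
\end{theorem}

\section{Proofs}
\subsection{Auxiliary Lemmas}

Lemmas \ref{lem:pert}--\ref{lem:inf} reduce $K_n$ to a sum of independent rank-one matrices. Lemmas \ref{lem:deloc} and \ref{lem:sparse} find the limits of such sums. Lemmas \ref{lem:score} and \ref{lem:MZ} serve mainly for the converse statements.

\begin{lemma}[Perturbation]\label{lem:pert}
For $p\times p$ matrices $A,B\succeq0$,
\[
\varrho(A,B)\le p^{-1}\min\{\|A-B\|_1,\ \rank(A-B)\}.
\]
If $Y$ has $p$ rows and $R$ is symmetric with $I+R\succeq0$, then
\[
\varrho\big(Y(I+R)Y^T,YY^T\big)\le3p^{-1/2}\|R\|_F .
\]
\end{lemma}

\begin{proof}
List the eigenvalues in decreasing order. The Lidskii--Mirsky inequality \cite{Bh} states that $\sum_k|\lambda_k(M)-\lambda_k(M')|\le\|M-M'\|_1$ for symmetric $M,M'$. Hence
\[
p\,\varrho(A,B)=\sum_k\Big|\frac1{1+\lambda_k(A)}-\frac1{1+\lambda_k(B)}\Big|\le\|(I+A)^{-1}-(I+B)^{-1}\|_1 .
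\]
The last matrix has spectral norm at most $1$ and equals $(I+A)^{-1}(B-A)(I+B)^{-1}$. This gives the first claim.

Obtain $R'$ from $R$ by replacing the eigenvalues below $-1/2$ by $0$. Since $\rank(R-R')\le4\|R\|_F^2$, this changes the distance by at most $\min\{1,4\|R\|_F^2/p\}\le2p^{-1/2}\|R\|_F$. Let $A=Y(I+R')Y^T$ and $B=YY^T$. From $YY^T\preceq2A$ we get $\|(I+A)^{-1}Y\|^2\le2\|A(I+A)^{-2}\|\le1$, and likewise for $B$. Thus $\|(I+A)^{-1}YR'Y^T(I+B)^{-1}\|_1\le\sqrt p\,\|R\|_F$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
For any sequence of populations, $\varrho(F^{pK_n},\E F^{pK_n})\to0$ almost surely.
\end{lemma}

\begin{proof}
Replacing one observation changes $K_n$ by at most $4/n$ in trace norm. It therefore changes $p^{-1}\tr(pK_n+sI)^{-1}$ by at most $4/(ns^2)$. By McDiarmid's inequality and the Borel--Cantelli lemma, this quantity minus its mean tends to zero almost surely, for all rational $s>0$. Both $F^{pK_n}$ and $\E F^{pK_n}$ lie in the compact set of laws on $[0,\infty)$ with mean at most $1$, and these values of the transform separate the points of that set.
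\end{proof}

It is thus enough to study $\E F^{pK_n}$. Let $\XX=(X_1,\dots,X_n)$, and let $\mathbf e_i$ be the coordinate vectors of $\R^n$. For numbers $c_{ij}=c_{ji}\ge0$, define the Laplacian
\[
\LL=\frac1{n-1}\sum_{i<j}c_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T .
\]
Comparing $K_n$ with $\frac2n\XX\LL\XX^T$ pair by pair in trace norm gives
\begin{equation}\label{eq:lap}
\varrho\Big(pK_n,\frac{2p}n\XX\LL\XX^T\Big)\le\binom n2^{-1}\sum_{i<j}\big|1-c_{ij}\|X_i-X_j\|^2\big|\,\ind(X_i\ne X_j).
\end{equation}

\begin{lemma}[Reduction to independent columns]\label{lem:red}
Let $X_i=f_i+\xi_iu_i$, where the triples $(f_i,\xi_i,u_i)$ are i.i.d., $f_i\in V$, $\dim V=o(p)$, $\xi_i>0$ and $\|u_i\|\le2$. Let $\Pi_V$ be the projection onto $V$. Suppose that $\|u_1\|\to1$, $u_1^Tu_2\to0$ and $\|\Pi_Vu_1\|\to0$ in probability. Then, with $w_i$ as in \eqref{eq:w},
\[
\E\varrho(pK_n,B_n)\to0,\qquad\text{where }B_n=\frac pn\sum_{i=1}^nw_iu_iu_i^T .
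\]
\end{lemma}

\begin{proof}
Take $c_{ij}=(\|f_i-f_j\|^2+\xi_i^2+\xi_j^2)^{-1}$. Expanding $\|X_1-X_2\|^2$ gives
\[
\big|1-c_{12}\|X_1-X_2\|^2\big|\le|u_1^Tu_2|+\sum_{i=1,2}\Big(\big|\|u_i\|^2-1\big|+\|\Pi_Vu_i\|\Big).
\]
So the mean of \eqref{eq:lap} tends to zero. Deleting the $f_i$ from $\XX$, with $\LL$ unchanged, alters $\XX\LL\XX^T$ by a matrix of rank at most $2\dim V$. It remains to compare $\frac pnYMY^T$ with $B_n=\frac pnYWY^T$, where
\[
Y=(u_1,\dots,u_n),\qquad M_{ij}=2\xi_i\xi_j\LL_{ij},\qquad W=\diag(w_i).
\]
Given $(f_i,\xi_i)$, the entry $M_{ii}$ is an average of $n-1$ independent variables in $[0,2]$ with mean $w_i$. For $i\ne j$ we have $|M_{ij}|\le1/(n-1)$. Hence $\E\|M-W\|_F^2\le2n/(n-1)\le4$. H\"older's inequality for Schatten norms, with exponents $4,2,4$, gives $\|Y(M-W)Y^T\|_1\le\|Y^TY\|_F\|M-W\|_F$. By Lemma \ref{lem:pert} and the Cauchy--Schwarz inequality,
\[
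\E\varrho\Big(\frac pnYMY^T,B_n\Big)\le\frac2n\big(\E\|Y^TY\|_F^2\big)^{1/2}\le2\Big(\frac{16}n+\E(u_1^Tu_2)^2\Big)^{1/2}\to0.\qedhere
\]
\end{proof}

\begin{lemma}[Infinite variance]\label{lem:inf}
Let the coordinates of $X_1$ be independent copies of $\zeta$, with $\E\zeta^2=\infty$. Put $f_i=0$, $\xi_i=\|X_i\|$ and $u_i=X_i/\xi_i$, taking $\xi_i=1$ if $X_i=0$. Let $J$ be the projection onto the orthogonal complement of $(1,\dots,1)^T$, and put $\tilde u_i=Ju_i$ and $\tilde B_n=JB_nJ$. Then $\E\varrho(pK_n,B_n)\to0$ and $\E\varrho(pK_n,\tilde B_n)\to0$. Moreover, $\|\tilde u_1\|\to1$ in probability and
\begin{equation}\label{eq:inner}
\E(\tilde u_1^T\tilde u_2)^2\le\frac1{p-1}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\PP(X_1=0)\to0$. Put $L=p^{-1/2}\sum_k|u_{1k}|\le1$, and let $N_t$ count the coordinates of $X_1$ with modulus above $t$. Then $L\le t\sqrt p/\|X_1\|+(N_t/p)^{1/2}$. By the law of large numbers, $\|X_1\|^2/p\to\infty$ and $N_t/p\to\PP(|\zeta|>t)$ in probability. As $t$ is arbitrary, $\E L\to0$. Exchangeability gives $\E|u_1^Tu_2|\le(\E L)^2\to0$, so Lemma \ref{lem:red} applies.

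Next, $\rank(B_n-\tilde B_n)\le2$ and $\|u_1-\tilde u_1\|\le L$. Finally, by exchangeability $\E\tilde u_1\tilde u_1^T$ is a multiple of $J$, with trace at most $1$. This gives \eqref{eq:inner}.
\end{proof}

\begin{lemma}[Columns satisfying (Q)]\label{lem:deloc}
Under the assumptions of Theorem \ref{thm3}, suppose that $\nu_p\to\nu$ along a subsequence. Then \eqref{eq:system} has a unique nonnegative solution, and along that subsequence $\E F^{pK_n}$ converges to a law $F_{y,H,\nu}$ with the stated transform. Also $F_{y,H,\delta_1}=F_{y,H}$.
\end{lemma}

\begin{proof}
Let $u_i=\Sigma^{1/2}U_i\,\ind(\|\Sigma^{1/2}U_i\|\le2)$. Replacing $X_i$ by $f_i+\xi_iu_i$ changes $K_n$ by at most $4\PP(\|\Sigma^{1/2}U_1\|>2)=o(1)$ in expected trace norm. By (Q) and bounded convergence, applied to a nearly maximizing sequence of matrices,
\begin{equation}\label{eq:quad}
\sup_{\|A\|\le1}\E\big|u_1^TAu_1-p^{-1}\tr\Sigma A\big|\to0 .
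\end{equation}
The choices $A=I$, $A=\Pi_V$ and, conditionally on $u_2$, $A=u_2u_2^T/4$ verify the hypotheses of Lemma \ref{lem:red}. So we may work with $B_n$.

Fix $s>0$. Let $G=(B_n+sI)^{-1}$, and let $G_1$ be the same resolvent with the first summand of $B_n$ removed. For any matrix $A$ we have $|\tr A(G-G_1)|\le\|A\|/s$. If $A$ is deterministic with bounded norm, the Efron--Stein inequality then gives $\Var(p^{-1}\tr AG)=O(1/p)$. Since $G_1$ is independent of $u_1$, \eqref{eq:quad} yields
\[
u_1^TG_1Au_1-p^{-1}\E\tr\Sigma GA\to0\quad\text{in }L^1 .
\]
Put $a_p=n^{-1}\E\tr\Sigma G$ and $b_p=\E[w_1/(1+a_pw_1)]$. By the Sherman--Morrison formula and $0\le w_1\le2$,
\[
\frac1p\E\tr B_nGA=\E\frac{w_1u_1^TG_1Au_1}{1+\frac pnw_1u_1^TG_1u_1}=\frac{b_p}p\E\tr\Sigma GA+o(1).
\]
As $B_nG=I-sG$, this says that $p^{-1}\tr A=p^{-1}\E\tr(b_p\Sigma+sI)GA+o(1)$. Taking $A=(b_p\Sigma+sI)^{-1}$ and then $A=\Sigma(b_p\Sigma+sI)^{-1}$, we obtain
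\[
\frac1p\E\tr G=\int\frac{dF^\Sigma(\tau)}{b_p\tau+s}+o(1),\qquad a_p=y\int\frac{\tau\,dF^\Sigma(\tau)}{b_p\tau+s}+o(1).
\]
Every limit point of the bounded sequence $(a_p,b_p)$ therefore solves \eqref{eq:system}.

Any nonnegative solution has $a>0$, because $\int\tau\,dH=1$. It satisfies
\[
1=y\int\frac{\tau\,dH(\tau)}{\tau\int\frac{aw}{1+aw}\,d\nu(w)+sa}.
\]
The right side is strictly decreasing in $a$, so the solution is unique. Thus the Stieltjes transforms converge, and by tightness so does $\E F^{pK_n}$.

For the last claim take $f_i=0$, $\xi_i=1$ and $U_i\sim N(0,I/p)$. Then $w_i=1$, and with probability tending to one $B_n$ is a Gaussian sample covariance matrix. Its limit is $F_{y,H}$.
\end{proof}

\begin{lemma}[Nearly sparse columns]\label{lem:sparse}
Let $v_1,\dots,v_n$ be i.i.d.\ vectors in $\R^p$ with exchangeable coordinates and $\|v_i\|^2\le\kappa$, for a constant $\kappa$. Suppose that the decreasing rearrangement of $(v_{1k}^2)_k$, padded with zeros, converges in law in $\ell^1$ to a sequence $q$. Then for each $s>0$, equation \eqref{eq:RDE} has a unique solution, and $B=\sum_iv_iv_i^T$ satisfies $p^{-1}\E\tr(B+sI)^{-1}\to\E g$.
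\end{lemma}

\begin{proof}
\textbf{Step 1. The equation.}
Let $(t_j,(t_{jl})_l)_j$ be a Poisson process on $(0,\infty)\times\ell^1$ with intensity
\[
y^{-1}\sum_k\PP\big(q_k>0,\ (q_k,(q_l)_{l\ne k})\in\cdot\,\big).
\]
Then $\E\sum_jt_j\le\kappa/y$ and $\sum_lt_{jl}\le\kappa$. By the exponential formula for Poisson processes, \eqref{eq:RDE} says that $g$ has the law of
\begin{equation}\label{eq:Phi}
\Phi\big((g_{jl})\big)=\Big(s+\sum_j\frac{t_j}{1+Q_j}\Big)^{-1},\qquad Q_j=\sum_lt_{jl}g_{jl},
\end{equation}
where the $g_{jl}$ are independent copies of $g$, independent of the process.

For inputs in $[0,1/s]$ we have $0\le Q_j\le\kappa/s$. So any two outputs of $\Phi$ are within a factor $1+\kappa/s$ of each other. Put $\gamma=\kappa/(\kappa+s)<1$. For $0\le Q\le\kappa/s$ and $\delta>0$,
\[
1+(1+\delta)Q\le(1+\gamma\delta)(1+Q).
\]
Hence inputs that are within a factor $1+\delta$ give outputs within a factor $1+\gamma\delta$.

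Iterate $\Phi$ through $h$ generations of a tree, with an independent Poisson process at each node. Any two choices of inputs in generation $h$ give values at the root that differ by at most
\begin{equation}\label{eq:contr}
\kappa s^{-2}\gamma^{h-1}.
\end{equation}
So the root value converges as $h\to\infty$, to a limit that does not depend on the inputs. By dominated convergence in \eqref{eq:Phi}, the law of this limit solves \eqref{eq:RDE}. Using independent copies of any solution as inputs shows uniqueness.

\medskip\noindent\textbf{Step 2. At most $N$ nonzero coordinates.}
Suppose first that each $v_i$ has at most $N$ nonzero coordinates. Order the coordinates by modulus, breaking ties uniformly at random. By exchangeability, the positions of the first $N$ form a uniform $N$-tuple of distinct rows, independent of the ordered moduli. Join column $i$ to these $N$ rows, and mark each edge with the squared entry.

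Explore this bipartite graph from row $1$. While a bounded number of vertices has been seen, an unseen column has the current row in its $k$th position with probability $(1+o(1))/p$. The numbers of such columns, for $k=1,\dots,N$, are therefore asymptotically independent Poisson variables with mean $1/y$. With probability tending to one, each such column brings $N-1$ new rows. Consequently, for fixed $h$, the ball of radius $2h$ about row $1$ is a tree with probability tending to one. With its marks it converges in law to $h$ generations of the tree of Step 1, apart from edges with mark zero, which do not affect $\Phi$.

When the ball is a tree, write $B=B'+B''$, where $B'$ is the sum over the columns in the ball. Then $0\preceq B''\preceq\lambda\Pi$, where $\lambda=\|B''\|$ and $\Pi$ projects onto the rows at distance at least $2h$ from row $1$. Hence
\begin{equation}\label{eq:sandwich}
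(B'+\lambda\Pi+sI)^{-1}_{11}\le(B+sI)^{-1}_{11}\le(B'+sI)^{-1}_{11}.
\end{equation}
For positive definite $A$ we have $1/(A^{-1})_{11}=\min\{x^TAx:x_1=1\}$. Also, for real $\beta_l$ and positive $g_l$,
\[
\min_{x}\Big\{\Big(\beta_0+\sum_{l\ge1}\beta_lx_l\Big)^2+\sum_{l\ge1}\frac{x_l^2}{g_l}\Big\}=\frac{\beta_0^2}{1+\sum_{l\ge1}\beta_l^2g_l}.
\]
Minimizing from the leaves to the root shows that the two bounds in \eqref{eq:sandwich} are $h$-fold iterates of \eqref{eq:Phi}, with inputs $1/(s+\lambda)$ and $1/s$. In particular, the signs of the entries play no role. The bounds differ by at most \eqref{eq:contr}, and the upper bound is a bounded continuous function of the marks. Letting $p\to\infty$ and then $h\to\infty$ gives
\[
p^{-1}\E\tr(B+sI)^{-1}=\E(B+sI)^{-1}_{11}\to\E g .
\]

\medskip\noindent\textbf{Step 3. The general case.}
Keep the $N$ largest coordinates of each $v_i$, again breaking ties at random, and call the resulting matrix $B^{(N)}$. Since $\|vv^T-v'v'^T\|_1\le(\|v\|+\|v'\|)\|v-v'\|$,
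\[
\limsup_p\frac1p\E\|B-B^{(N)}\|_1\le\frac{2\sqrt\kappa}y\,\E\Big(\sum_{k>N}q_k\Big)^{1/2},
\]
which tends to zero as $N\to\infty$. Step 2 applies to $B^{(N)}$, with the solution $g^{(N)}$ of \eqref{eq:RDE} for the sequence $(q_1,\dots,q_N,0,\dots)$. The $k$th summand in \eqref{eq:RDE} is at most $\theta q_k$. By Skorokhod representation and dominated convergence, every weak limit point of $g^{(N)}$ solves \eqref{eq:RDE} for $q$. Uniqueness gives $\E g^{(N)}\to\E g$, which finishes the proof.
\end{proof}

For a positive random variable $\xi$ with an independent copy $\xi'$, let $\nu(\xi)$ be the law of $\E[2\xi^2/(\xi^2+\xi'^2)\mid\xi]$, and put
\[
\Delta(\xi)=\E\Big(\frac{\xi^2-\xi'^2}{\xi^2+\xi'^2}\Big)^2 .
\]
The next lemma is a stable form of the fact, going back to Zermelo \cite{Ze}, that expected scores in paired comparisons determine the ratios of strengths.

\begin{lemma}[Recovering the radii from the weights]\label{lem:score}
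Let $\xi,\eta$ be positive random variables, and let $\omega$ be the $L^1$-Wasserstein distance between $\nu(\xi)$ and $\nu(\eta)$. Then $|\Delta(\xi)-\Delta(\eta)|\le12\sqrt\omega$.
\end{lemma}

\begin{proof}
Realize $\xi$ and $\eta$ as nondecreasing functions on $(0,1)$. Put $k_\xi(t,t')=\tanh(\log\xi(t)-\log\xi(t'))$, so that $\Delta(\xi)=\iint k_\xi^2$. Let $k=k_\xi-k_\eta$. The function $t\mapsto1+\int k_\xi(t,t')\,dt'$ is nondecreasing and has law $\nu(\xi)$, and similarly for $\eta$. Thus $\omega=\int|\int k(t,t')\,dt'|\,dt$.

Let $h=\log\xi-\log\eta$, and let $\psi(t)$ be the Lebesgue measure of $\{h\le h(t)\}$. The antisymmetric kernel $k(t,t')$ has the sign of $h(t)-h(t')$. Hence
\[
\iint|k(t,t')|\,|\psi(t)-\psi(t')|\,dt\,dt'=2\int\psi(t)\int k(t,t')\,dt'\,dt\le2\omega .
\]
Fix $t'$ and $\delta>0$. The set $\{\psi\le\psi(t')+\delta\}$ has measure at most $\psi(t')+\delta$, and it contains $\{h\le h(t')\}$, which has measure $\psi(t')$. So the pairs with $h(t)\ne h(t')$ and $|\psi(t)-\psi(t')|\le\delta$ have measure at most $2\delta$. Since $|k|\le2$, and $k=0$ where $h(t)=h(t')$, we get $\iint|k|\le4\delta+2\omega/\delta$. Optimizing in $\delta$ gives $\iint|k|\le6\sqrt\omega$. Finally, $|\Delta(\xi)-\Delta(\eta)|\le2\iint|k|$.
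\end{proof}

The last lemma is known. For $\alpha<2$ it is proved by Mason and Zinn \cite{MZ}, and for $0<\alpha<2$ also by Fuchs, Joffe and Teugels \cite{FJT}. For $\alpha=2$ it is O'Brien's criterion $\max_k\zeta_k^2/\sum_k\zeta_k^2\to0$ in probability \cite{OB}; see also \cite{GGM}.

\begin{lemma}[Self-normalized sums]\label{lem:MZ}
Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, and put
\[
T_p=\E\frac{\zeta_1^4+\dots+\zeta_p^4}{(\zeta_1^2+\dots+\zeta_p^2)^2},\qquad\text{with }0/0=0.
\]
For each $\alpha\in[0,2]$, we have $T_p\to1-\alpha/2$ if and only if $\zeta\in\D(\alpha)$.
\end{lemma}

\subsection{Proofs of the Main Theorems}
\subsubsection{Proof of Theorem \ref{thm1}}

Part (i), and the unboundedness of the support in (ii), follow from Theorem \ref{thm2} with $\Sigma=I$. The proof of that theorem does not use the present one. In (ii) and (iii) we have $\E\zeta^2=\infty$, and we use the notation of Lemma \ref{lem:inf}.

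For (ii), put $v_i=(pw_i/n)^{1/2}u_i$, so that $B_n=\sum_iv_iv_i^T$. These vectors are bounded and have exchangeable coordinates. By Lemmas \ref{lem:conc}, \ref{lem:inf} and \ref{lem:sparse}, it suffices to show that the ordered squared coordinates of $v_1$ converge in law in $\ell^1$ to $q$.

\medskip\noindent\textbf{Step 1. Part (ii) for $0<\alpha<2$.}
Choose $\beta_p$ with $p\,\PP(|\zeta|>\beta_p)\to1$. The decreasing rearrangement of $(X_{1k}^2/\beta_p^2)_k$ converges in law in $\ell^1$ to $(\Gamma_k^{-2/\alpha})_k$ \cite{LWZ}. Indeed, any fixed number of upper order statistics converge jointly, and the remaining terms are controlled by Karamata's theorem:
\[
p\beta_p^{-2}\,\E[\zeta^2\ind(|\zeta|\le\delta\beta_p)]\to\frac{\alpha}{2-\alpha}\,\delta^{2-\alpha}\qquad(\delta>0).
\]
In particular, $\xi_1^2/\beta_p^2$ converges to $S>0$, jointly with the rearrangement. We have
\[
v_{1k}^2=\frac{2p}n\,\frac{X_{1k}^2}{\beta_p^2}\,\phi_p\Big(\frac{\xi_1^2}{\beta_p^2}\Big),\qquad\phi_p(t)=\E\frac1{t+\xi_2^2/\beta_p^2},
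\]
and $\phi_p(t)\to\E(t+S)^{-1}$ locally uniformly on $(0,\infty)$. The continuous mapping theorem gives \eqref{eq:q}.

\medskip\noindent\textbf{Step 2. Part (ii) for $\alpha=0$.}
Since $\sum_ku_{1k}^4\le\max_ku_{1k}^2\le1$, Lemma \ref{lem:MZ} gives $\max_ku_{1k}^2\to1$ in probability. It remains to show that $w_1$ is asymptotically uniform on $(0,2)$.

Let $M=\max_k|X_{1k}|$ and $\bar F(x)=\PP(|\zeta|>x)$. Fix $C>1$ and $\delta>0$, and choose $x_0$ such that $\bar F(x)\le(1+\delta)\bar F(Cx)$ for $x\ge x_0$. For such $x$,
\[
\PP(x<M\le Cx)\le\delta\,p\bar F(Cx)\big(1-\bar F(Cx)\big)^{p-1}\le\delta .
\]
Also $\PP(M\le Cx_0)\to0$. Thus $\sup_x\PP(x<M\le Cx)\to0$ for every $C$. As $\xi_1/M\to1$, it follows that $|\log(\xi_1/\xi_2)|\to\infty$ in probability. Hence $w_1-2\PP(\xi_2\le\xi_1\mid\xi_1)\to0$ in $L^1$, and the largest atom of $\xi_1$ has vanishing mass. The latter makes $\PP(\xi_2\le\xi_1\mid\xi_1)$ asymptotically uniform on $(0,1)$.

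\medskip\noindent\textbf{Step 3. Part (iii): convergence of the weights.}
Suppose that there are arbitrarily large $y$ for which $\E F^{pK_n}$ converges, for some choice of $n(p)$. By Lemma \ref{lem:conc}, it suffices to deduce that $\zeta$ lies in some $\D(\alpha)$. Note that the law $\nu_p=\nu(\xi_1)$ of $w_1$ does not depend on $n$.

Fix such a $y$. The $n\times n$ Gram matrix $C_n=(\sqrt{w_iw_j}\,\tilde u_i^T\tilde u_j)_{i,j}$ has the same nonzero eigenvalues as $\frac np\tilde B_n$. So $\E F^{C_n}$ converges, by Lemma \ref{lem:inf}. With $W=\diag(w_i)$, the same lemma gives $n^{-1}\E\|C_n-W\|_F^2\le4/y+o(1)$. Since $\E F^W=\nu_p$, Lemma \ref{lem:pert} yields
\[
\varrho(\E F^{C_n},\nu_p)\le n^{-1}\E\|C_n-W\|_1\le2y^{-1/2}+o(1).
\]
Any two limit points of $(\nu_p)$ are therefore within distance $4y^{-1/2}$. As $y$ can be arbitrarily large, $\nu_p$ converges. These laws are supported in $[0,2]$, so they also converge in Wasserstein distance. By Lemma \ref{lem:score}, $\Delta(\xi_1)$ converges as $p\to\infty$.

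\medskip\noindent\textbf{Step 4. Part (iii): regular variation.}
Put $\pi^{(m)}_k=\zeta_k^2/\sum_{l\le m}\zeta_l^2$ for $k\le m$. Up to an error coming from the event that $X_1$ or $X_2$ vanishes,
\[
\Delta(\xi_1)=\E\Big(\sum_{k\le p}\pi^{(2p)}_k-\sum_{p<k\le2p}\pi^{(2p)}_k\Big)^2+o(1)=T_{2p}-2p\,\E\big[\pi^{(2p)}_1\pi^{(2p)}_2\big]+o(1).
\]
By exchangeability, the subtracted term is at most $1/(2p-1)$. So $T_{2p}$ converges. The vectors $\pi^{(m+1)}$ and $(\pi^{(m)},0)$ differ in $\ell^1$ by at most $2\pi^{(m+1)}_{m+1}$, whence $|T_{m+1}-T_m|\le4/(m+1)$. Thus $T_p$ has a limit in $[0,1]$, and Lemma \ref{lem:MZ} shows that $\zeta\in\D(\alpha)$ for some $\alpha\in[0,2]$. \qed

\subsubsection{Proof of Theorem \ref{thm2}}

\noindent\textbf{Step 1. Sufficiency.}
Let $\zeta\in\D(2)$. Its mean is finite, and both $K_n$ and the class $\D(2)$ are translation invariant. So we may assume $\E\zeta=0$. Put $\ell(x)=\E[\zeta^2\ind(|\zeta|\le x)]$. It is classical \cite[Section XVII.5]{Fe} that $x^2\PP(|\zeta|>x)=o(\ell(x))$, and that $p\,\ell(\beta_p)/\beta_p^2\to1$ for some $\beta_p\to\infty$.

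Let $\hat\zeta=\zeta\ind(|\zeta|\le\beta_p)$, and truncate the coordinates of $Z_1$ in the same way to get $\hat Z$. Then $\PP(\hat Z\ne Z_1)\to0$. Since $\E\hat\zeta\to0$ and $p/\beta_p^2$ is bounded, we have $\|\E\hat Z\|/\beta_p\to0$ and $p\Var(\hat\zeta)/\beta_p^2\to1$. For every $\delta\in(0,1)$,
\[
\E\hat\zeta^4\le\delta^2\beta_p^2\ell(\beta_p)+\beta_p^2\big(\ell(\beta_p)-\ell(\delta\beta_p)\big).
\]
Slow variation now gives $p\,\E\hat\zeta^4=o(\beta_p^4)$. For $\bar Z=\hat Z-\E\hat Z$ and $\|A\|\le1$, the form $\bar Z^TA\bar Z$ has mean $\Var(\hat\zeta)\tr A$ and variance $O(\|A\|_F^2\,\E\hat\zeta^4)=o(\beta_p^4)$. Hence $U_i=Z_i/\beta_p$ satisfies (Q). This is the model \eqref{eq:model} with $f_i=\mu$ and $\xi_i=\beta_p$, so $w_i=1$. Lemmas \ref{lem:deloc} and \ref{lem:conc} give $F^{pK_n}\to F_{y,H}$ almost surely.

\medskip\noindent\textbf{Step 2. Large eigenvalues when $\Sigma=I$.}
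Let $\zeta\notin\D(2)$, so that $\E\zeta^2=\infty$. Let $K_n^Z$ be the Kendall matrix of $Z_1,\dots,Z_n$, and apply Lemma \ref{lem:inf} to these vectors. By Lemma \ref{lem:MZ}, there are $\varepsilon>0$ and a subsequence along which $T_p\ge6\varepsilon$. From now on we stay on this subsequence.

Since $T_p\le\E\max_ku_{1k}^2$, we have $\PP(\max_ku_{1k}^2>4\varepsilon)\ge2\varepsilon$. Also $|u_{1k}-\tilde u_{1k}|\le p^{-1/2}$. From $w_1\ge\PP(\xi_2\le\xi_1\mid\xi_1)$ we get $\PP(w_1\le\varepsilon)\le\varepsilon$. Thus $\PP(\max_kw_1\tilde u_{1k}^2>\varepsilon^2)\ge\varepsilon$ for large $p$, and by exchangeability
\[
\PP(w_1\tilde u_{11}^2>\varepsilon^2)\ge\varepsilon/p .
\]
So $(\tilde B_n)_{11}$ stochastically dominates $\varepsilon^2p/n$ times a binomial variable with parameters $n$ and $\varepsilon/p$. This binomial law tends to the Poisson law with mean $\varepsilon/y$. Hence $\liminf\E((\tilde B_n)_{11}-t)_+>0$ for every $t>0$. By exchangeability and the Jensen and Cauchy--Schwarz inequalities,
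\[
\E\big((\tilde B_n)_{11}-t\big)_+\le\E\int(x-t)_+\,dF^{\tilde B_n}(x)\le\Big(\frac1p\E\tr\tilde B_n^2\Big)^{1/2}\Big(1-\E F^{\tilde B_n}(t)\Big)^{1/2}.
\]
By \eqref{eq:inner}, $p^{-1}\E\tr\tilde B_n^2\le4p/n+4p/(p-1)$, which is bounded. So $\liminf(1-\E F^{\tilde B_n}(t))>0$ for every $t$. Since $\E\varrho(pK_n^Z,\tilde B_n)\to0$, we conclude that
\begin{equation}\label{eq:tail}
\liminf\big(1-\E F^{pK_n^Z}(t)\big)>0\qquad\text{for every }t>0 .
\end{equation}

\medskip\noindent\textbf{Step 3. Passing to a general $\Sigma$.}
Let $\sigma=\sup_p\|\Sigma\|$. Let $\Pi$ be the spectral projection of $pK_n^Z$ for $(t,\infty)$, and put $M=\Sigma^{1/2}\Pi\Sigma^{1/2}$. Since $\|X_i-X_j\|^2\le\sigma\|Z_i-Z_j\|^2$,
\[
pK_n\succeq\sigma^{-1}\Sigma^{1/2}(pK_n^Z)\Sigma^{1/2}\succeq(t/\sigma)M .
\]
The matrix $\E\Pi$ commutes with all permutation matrices and satisfies $0\preceq\E\Pi\preceq I$. It is therefore a multiple of $I$ plus a matrix of rank at most one and norm at most one. As $\tr\Sigma=p$, this gives $\E\tr M=\E\tr\Pi+O(1)$.

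Let $N$ be the number of eigenvalues of $M$ above $1/2$. Since $\|M\|\le\sigma$ and $\rank M\le\tr\Pi$, we have $\tr M\le\sigma N+\frac12\tr\Pi$. Consequently
\[
1-\E F^{pK_n}\Big(\frac t{2\sigma}\Big)\ge\frac{\E N}p\ge\frac{1-\E F^{pK_n^Z}(t)}{2\sigma}-O(1/p).
\]
By \eqref{eq:tail}, every limit point of $\E F^{pK_n}$ along our subsequence has unbounded support. Limit points exist by tightness, and they are almost sure subsequential limits by Lemma \ref{lem:conc}. None of them equals $F_{y,H}$, whose support is bounded. \qed

\subsubsection{Proof of Theorem \ref{thm3}}

If $\nu_p\to\nu$, Lemmas \ref{lem:deloc} and \ref{lem:conc} give the stated limit.

For the converse, we show that $F_{y,H,\nu}$ determines $\nu$ when $y$ and $H$ are given. The value $m(-s)$ determines $b$, because $\int(b\tau+s)^{-1}dH$ is strictly decreasing in $b$. The first equation of \eqref{eq:system} then determines $a$, and $0<a\le y/s$. So the function $a\mapsto\int w(1+aw)^{-1}d\nu$, which is analytic near $0$, is known on a set accumulating at $0$. Its Taylor coefficients give all moments of $\nu$, and these determine a law on $[0,2]$. If $F^{pK_n}$ converges, Lemma \ref{lem:deloc} now shows that all limit points of $(\nu_p)$ coincide.

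In particular, $F^{pK_n}\to F_{y,H}$ if and only if $w_1\to1$ in probability. By bounded convergence, this holds if $\xi_1/\xi_2\to1$ and $\|f_1-f_2\|/\xi_1\to0$. Conversely, suppose that $w_1\to1$. By symmetry,
\begin{equation}\label{eq:f}
\E\frac{\|f_1-f_2\|^2}{\|f_1-f_2\|^2+\xi_1^2+\xi_2^2}=1-\E w_1\to0 .
\end{equation}
Let $w_1^0$ be the weight computed with $f_i=0$. Then $w_1^0\ge w_1$ and $\E w_1^0=1$, so $w_1^0\to1$ in $L^1$. Lemma \ref{lem:score}, with $\eta$ constant, gives $\Delta(\xi_1)\to0$. Thus $\xi_1/\xi_2\to1$, and \eqref{eq:f} then gives $\|f_1-f_2\|/\xi_1\to0$. \qed

\subsubsection{Proof of Theorem \ref{thm4}}

Put $\varepsilon=p^{-1/3}$. The function $r$ is $1$-Lipschitz, and
\[
\PP(\|X_1-x\|<r(x))\le\varepsilon\le\PP(\|X_1-x\|\le r(x)).
\]
Let $c(x,x')=\max\{\|x-x'\|,r(x),r(x')\}^{-2}$, with value $0$ if the maximum is $0$. Take $c_{ij}=c(X_i,X_j)$ in $\LL$, and write $d_i=d(X_i)$.

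\medskip\noindent\textbf{Step 1. Close pairs.}
Each summand in \eqref{eq:lap} is at most $1$, and it vanishes unless $\|X_i-X_j\|<\max\{r(X_i),r(X_j)\}$. Hence $\E\varrho(pK_n,\frac{2p}n\XX\LL\XX^T)\le2\varepsilon$.

\medskip\noindent\textbf{Step 2. Large atoms.}
A point with $r(x)=0$ is an atom of mass at least $\varepsilon$, so there are at most $1/\varepsilon$ such points. Replace by zero the columns of $\XX$ that equal one of them. This changes $\frac{2p}n\XX\LL\XX^T$ by a matrix of rank at most $2/\varepsilon$. Let $\mathcal I=\{i:r(X_i)>0\}$ index the other columns.

\medskip\noindent\textbf{Step 3. The normalized Laplacian.}
Let $r(x)>0$. If $\|x'-x\|\le r(x)$, then $r(x')\le2r(x)$. Therefore $d(x)\ge\varepsilon/(4r(x)^2)$. Since $c(x,\cdot)\le r(x)^{-2}$, it follows that
\begin{equation}\label{eq:c2}
\E\,c(x,X_1)^2\le r(x)^{-2}d(x)\le4d(x)^2/\varepsilon .
\end{equation}
The matrix obtained in Step 2 equals $Y(I+R)Y^T$, where
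\[
Y=\big((2pd_i/n)^{1/2}X_i\big)_{i\in\mathcal I},\qquad I+R=\big(\LL_{ij}/\sqrt{d_id_j}\big)_{i,j\in\mathcal I}\succeq0 .
\]
Note that $YY^T$ is the matrix in the theorem.

Given $X_i$ with $i\in\mathcal I$, the entry $R_{ii}$ is centered, and by \eqref{eq:c2} its variance is at most $4/(\varepsilon(n-1))$. For distinct $i,j\in\mathcal I$,
\[
R_{ij}^2\le\frac{c_{ij}^2}{2(n-1)^2}\Big(\frac1{d_i^2}+\frac1{d_j^2}\Big).
\]
Using \eqref{eq:c2} again, we get $\E\|R\|_F^2\le8n/(\varepsilon(n-1))\le16/\varepsilon$. By Lemma \ref{lem:pert}, the total expected distance is at most
\[
2\varepsilon+\frac2{\varepsilon p}+\frac{12}{\sqrt{\varepsilon p}}\le16\,p^{-1/3}.
\]
This proves the theorem. \qed

\subsection{Relationship Between the Theorems}

When $\nu=\delta_1$, the system \eqref{eq:system} gives $b=1-ab=1-y+ys\,m(-s)$, and the formula for $m(-s)$ becomes \eqref{eq:MP} at $z=-s$. The Mar\v{c}enko--Pastur equation can thus fail for two reasons. The weights $w_i$ may not tend to $1$, as in Theorem \ref{thm3}. Or the directions $u_i$ may concentrate on a few coordinates, so that (Q) fails. Both effects are present in Theorem \ref{thm1}(ii), where they are coupled through $S$.

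The two theorems of \cite{Wu} are the sufficiency part of Theorem \ref{thm2} for $\E\zeta^4<\infty$ and $y<1$. They are stated for $\frac12(\tr\Sigma)K_n$ with $\Sigma$ not normalized. This matrix is $pK_n$ multiplied by the convergent scalar $\tr\Sigma/(2p)$. If the scalar has a positive limit, rescaling gives the statements of \cite{Wu}. If it tends to zero, the limit is $\delta_0$ because $\tr K_n\le1$.

\section{Examples}

\noindent\textbf{Multivariate $t$ with $k$ degrees of freedom.}
Here $f_i$ is constant, $U_i\sim N(0,I/p)$ and $\xi_i^2=pk/\chi_i$ with $\chi_i\sim\chi^2_k$. So $\nu$ is the law of $\E[2\chi_2/(\chi_1+\chi_2)\mid\chi_1]$. It is nondegenerate, and \eqref{eq:MP} fails for every fixed $k$.

\medskip\noindent\textbf{One strong Gaussian factor.}
Let $X_i\sim N(0,I+\theta p\,vv^T)$, with $\|v\|=1$ and $\theta>0$. Then $H=\delta_1$, and $\nu$ is the law of $\E[2/(2+\theta(\eta_1-\eta_2)^2)\mid\eta_1]$ for independent standard normal $\eta_1,\eta_2$. A rank-one change of the covariance therefore changes the limiting spectrum of $pK_n$.

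\medskip\noindent\textbf{Slowly varying tails.}
For $\alpha=0$, the variable $\Xi$ in \eqref{eq:RDE} does not depend on $s$, and the limit is its law. It is a sum of a Poisson number, with mean $1/y$, of independent variables uniform on $(0,2y)$.

\medskip\noindent\textbf{No limit.}
The St.\ Petersburg law $\PP(\zeta=2^k)=2^{-k}$, $k\ge1$, lies in no $\D(\alpha)$. For i.i.d.\ coordinates with this law and all large $y$, the ESD of $pK_n$ does not converge.

\section{Applications}
\subsection{Applications in Statistics}

Consider the setting of Theorem \ref{thm3} with $f_i$ constant, which includes elliptical data. Then $\int w\,d\nu=1$, and expanding \eqref{eq:system} as $s\to\infty$ gives
\[
\int x^2\,dF_{y,H,\nu}(x)=\int\tau^2\,dH(\tau)+y\int w^2\,d\nu(w).
\]
If $\int\tau^2dH$ is recovered from the limiting spectrum of $pK_n$ by means of \eqref{eq:MP}, it is therefore overestimated by $y$ times the variance of $\nu$. This error is at most $y/3$ for every radial law, since
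\[
\E w_1^2=4\,\E\frac{\xi_1^4}{(\xi_1^2+\xi_2^2)(\xi_1^2+\xi_3^2)}\le4\,\E\frac{\xi_1^2}{\xi_1^2+\xi_2^2+\xi_3^2}=\frac43 .
\]
The bound is attained when $|\log(\xi_1/\xi_2)|\to\infty$ in probability, in which case $\nu$ is uniform on $(0,2)$. By contrast, the limit for the spatial-sign covariance matrix does not depend on the radial law \cite{LWYZ}.

\subsection{Future Research Directions}

\begin{enumerate}
\item \textbf{Small aspect ratios.} We do not know whether $y_0$ can be taken to be $0$ in Theorem \ref{thm1}(iii).
\item \textbf{Heavy tails with a general $\Sigma$.} For $\alpha<2$, Theorem \ref{thm2} excludes the limit $F_{y,H}$, but we have identified its replacement only for $\Sigma=I$.
\item \textbf{Extreme eigenvalues.} Our estimates concern the ESD. They do not address the Tracy--Widom limit conjectured in \cite{Wu}.
\end{enumerate}

\end{document}
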